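# Conditioned limit theorems for products of random matrices without irreducibility or contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_n$ be a product of $n$ i.i.d. invertible real matrices with an exponential moment, and let $v$ be a vector with zero Lyapunov exponent. No algebraic assumption is made. We prove that there is $\theta\in[0,1/2]$ such that, for all large $y$, the probability that $e^yG_kv$ stays outside the unit ball up to time $n$ is equivalent to $Vn^{-\theta}$, where $V=V(y)>0$. We also obtain a conditional limit law for $n^{-1/2}\log\|G_nv\|$. When $\theta>0$, both results hold with a polynomial rate. Every $\theta\in[0,1/2]$ occurs in dimension two.

The aim of this article is to remove the algebraic hypotheses from the conditioned limit theorems for products of random matrices. Grama, Le Page and Peigné [10] proved that the probability of avoiding the unit ball up to time $n$ is of order $n^{-1/2}$, with a Rayleigh conditional limit. Grama, Lauvergnat and Le Page [9] added a polynomial rate by constructing a Banach space to which their results on Markov walks [8] apply. Both papers assume an exponential moment (P1), strong irreducibility (P2), contraction (P3) and a zero Lyapunov exponent (P4). The local theorems of Grama, Quint and Xiao [11] keep these four hypotheses, and Pham [15] treats positive matrices. Barrientos and Malicet [2] recently removed irreducibility from the unconditioned theorems when the top exponent is simple.

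We assume only P1 and P4, and the answer changes. The survival exponent $\theta$ is $1/3$ for some irreducible laws, and takes every value in $(0,1/2)$ for triangular $2\times2$ matrices. It vanishes exactly when $\inf_n\|G_nv\|>0$ almost surely. The results are Theorems 6.1 and 6.2 and Proposition 6.3.

The space of [9] cannot be used here, since the projective chain need not have a spectral gap and the central limit need not be Gaussian (see [3, Example 4.15]). We instead compare the walk with a Brownian last passage process, of the kind introduced by Glynn and Whitt [7]. We then construct a Banach space on which this process, killed and observed in logarithmic time, has a spectral gap. Brownian comparison for exit times is the method of Denisov and Wachtel [5], and the logarithmic time change goes back to Breiman [4]. Persistence exponents are treated as eigenvalues in [1] and, through quasi-compactness, in [13].

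## 1. Notation

Let $(g_n)_{n\ge1}$ be i.i.d. in $\mathrm{GL}_d(\mathbb R)$ with law $\mu$. Put $G_n=g_n\cdots g_1$ and $N(g)=\max(\|g\|,\|g^{-1}\|)$, for the Euclidean norm. Fix $v\neq0$. The following hypotheses are in force throughout.

**P1.** $\mathbb E\,N(g_1)^{\delta_0}<\infty$ for some $\delta_0>0$.

**P4.** $n^{-1}\log\|G_nv\|\to0$ almost surely.

The positive constants $c,C,\varepsilon$ may change from line to line. They depend only on $\mu$ and on the space $E$ defined below. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the starting point.

**Sampling.** Let $\mathbf G$ be the Zariski closure of the semigroup generated by $\operatorname{supp}\mu$. It is a group, and its Zariski identity component $\mathbf H$ is normal of finite index. Toss independent fair coins. Given $g\in\mathbf G$, let $T_0$ be the first $n\ge0$ with $G_ng\in\mathbf H$. Let $T_k$ be the first $n>T_{k-1}$ such that $G_ng\in\mathbf H$ and the $n$-th coin shows heads. The matrices $h_k=G_{T_k}G_{T_{k-1}}^{-1}$ are i.i.d., with a law $\mu_0$ that does not depend on $g$. Put
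$$H_{k,l}=h_l\cdots h_{k+1},\qquad H_l=H_{0,l},\qquad \bar T=\mathbb E(T_1-T_0).$$

The cosets perform an irreducible walk on a finite group, so $T_0$ and $T_k-T_{k-1}$ have exponential tails. By Cauchy–Schwarz, so do the sums of $\log N(g_n)$ over these time intervals. Thus $\mu_0$ satisfies P1. Because of the coins, $\operatorname{supp}\mu_0$ contains every product of elements of $\operatorname{supp}\mu$ that lies in $\mathbf H$, so it is Zariski dense in $\mathbf H$. Since $\mathbf H$ is connected, $\mu_0$ is strongly irreducible on every simple $\mathbf H$-module.

**A forest of quotients.** Let $E$ be the span of $\mathbf Hv$. Its subquotients are $\mathbf H$-modules and carry the induced Euclidean norms.

Let $M$ be such a module, and write the sum of its simple submodules as a direct sum of simple modules. For each summand $L$, choose a submodule that is maximal among those containing the other summands but not $L$. The corresponding quotient of $M$ has a unique simple submodule, which is isomorphic to $L$. We call these quotients the *components* of $M$. Their kernels have zero intersection.

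We build a finite forest whose roots are the components of $E$. A node $i$ is a quotient $M_i$ of $E$ with a unique simple submodule $L_i$. Let $P_i/L_i$ be the largest submodule of $M_i/L_i$ with no composition factor isomorphic to $L_i$. The children of $i$ are the components of $M_i/L_i$ and the components of $M_i/P_i$. Those of the second kind satisfy $L_j\cong L_i$. Up to isomorphism, the $L_i$ are exactly the composition factors of $E$.

Write $j\prec i$ if $j$ is a strict descendant of $i$. For $w\in E$ put $x_i(w)=\log\|w\|_{M_i}$. Then $x_j\le x_i$ for $j\prec i$. By equivalence of norms, with $\max\emptyset=-\infty$,
$$\begin{gathered}\log\|w\|=\max_i x_i(w)+O(1),\qquad \log\|w\|_{M_i/L_i}=\max_{j\prec i}x_j(w)+O(1),\\ \log\|w\|_{M_i/P_i}\le\max_{j\prec i,\ L_j\cong L_i}x_j(w)+C.\end{gathered}\tag{1.1}$$

Let $\kappa_i(h)=\log\|h|_{L_i}\|$ and $\lambda_i=\lim k^{-1}\kappa_i(H_k)$. By Furstenberg and Kifer [6], the vectors with nonpositive exponent form an invariant subspace, and the top exponent of a block triangular product is the largest exponent of its diagonal blocks. So P4 gives $\max_i\lambda_i=0$. We call the nodes of $I=\{i:\lambda_i=0\}$ *critical*, and put $x(w)=(x_i(w))_{i\in I}$. On $\mathbb R^I$ we use the supremum norm $|\cdot|$ and the coordinatewise order, and $\mathbf 1=(1,\dots,1)$.

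**States.** A state is a pair $z=(y,g)\in\mathbb R\times\mathbf G$. It represents the vector $w_z=e^ygv$, and we put $G_nz=(y,G_ng)$. The exit time is
$$\tau=\tau_z=\inf\{n\ge1:\|G_nw_z\|\le1\}.$$
Write $g=sg^\circ$, with $g^\circ\in\mathbf H$ and $s$ in a fixed set of coset representatives containing $\mathrm{Id}$. Define
$$x(z)=x(e^yg^\circ v),\qquad \Delta(z)=\log\|w_z\|-\max x(z),\qquad \mathcal N(z)=1+|x(z)|+|\Delta(z)|.$$
These are finite because $g^\circ v$ generates $E$. We have $\Delta\ge-C$, and $\mathcal N(y,g)=|y|+O(1)$ for fixed $g$ and $v$. Multiplying $g$ on the left by $g'$ changes $x$ and $\Delta$ by $O(1+\log N(g'))$. We abbreviate $\xi_k=x(G_kz)$ and $\Delta_k=\Delta(G_kz)$.

## 2. The Banach space

Lemma 3.2 shows that the limit
$$\Sigma=\lim_{k\to\infty}\frac1{k\bar T}\operatorname{Cov}\big((\kappa_i(H_k))_{i\in I}\big)$$
exists. Let $B$ be a Brownian motion in $\mathbb R^I$ with covariance $\Sigma$. We distinguish two cases according to whether the following condition holds.

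**ND.** The range of $\Sigma$ contains a vector $e\ge\mathbf 1$.

By Gordan's alternative, ND fails exactly when $\Sigma a=0$ for some probability vector $a$.

Let $\mathcal C=\{x\in\mathbb R^I:x_j\le x_i\text{ for }j\prec i\}$. For $x\in\mathcal C$ and a path $b$ in $\mathbb R^I$, put
$$\Phi_t(x,b)_i=\sup\Big\{x_{i_0}+\sum_{a=0}^q\big(b_{i_a}(t_{a+1})-b_{i_a}(t_a)\big)\Big\}.$$
The supremum runs over chains $i_0\prec\dots\prec i_q=i$ in $I$ and times $0=t_0\le\dots\le t_{q+1}=t$.

The following properties are immediate from the definition. The map $\Phi$ is a flow on $\mathcal C$, positively homogeneous in $(x,b)$. It is nondecreasing and $1$-Lipschitz in $x$, and Lipschitz in $b$ for the uniform norm. If $b(0)=0$, then
$$\Phi_t(x,b)\ge x+b(t),\qquad |\Phi_t(x,b)-x|\le C\sup_{s\le t}|b(s)|.$$
If $\phi$ is nondecreasing, $\phi(0)=0$ and $e\ge\mathbf 1$, then
$$\Phi_t(x,b+\phi e)\ge\Phi_t(x,b)+\phi(t)\mathbf 1.\tag{2.1}$$

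Let $X_t=\Phi_t(x,B)$, let $D=\{x\in\mathcal C:\max x>0\}$, and let $\zeta$ be the exit time of $X$ from $D$. For $t\ge2$ define
$$K_tf(x)=\mathbb E_x\big(f(X_{t-1}/\sqrt t);\ \zeta>t-1\big),\qquad K=K_2 .$$
Brownian scaling gives $K_tK_{t'}=K_{tt'}$. Let $W(x)=1+|x|^2$, and let $\alpha\in(0,1]$ be the constant of Lemma 4.1. For $f:\mathcal C\to\mathbb C$ put
$$|f|_1=\sup\frac{|f|}{W},\qquad |f|_2=\sup\frac{|f|}{W^2},\qquad [f]=\sup_{0<|x-x'|\le1}\frac{|f(x)-f(x')|}{|x-x'|^\alpha W(x)}.$$
Our Banach space is $\mathscr B=\{f:\|f\|=|f|_1+[f]<\infty\}$.

We verify three properties, each stated precisely in its own section.

- **A1.** The process $\xi$ can be coupled with $X$ at a polynomial rate, uniformly in the starting state.
- **A2.** Under ND, the operators $K_t$ have a spectral gap on $\mathscr B$.
- **A3.** Under ND, $K_t$ describes the passage of the killed walk from time $n$ to time $tn$.

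## 3. Proof of A1

We first recall two results. Here $d(\cdot,\cdot)$ is the angular distance on projective space.

**Proposition 3.1.** *Suppose that a law on $\mathrm{GL}(L)$ satisfies P1, and that the closed semigroup $\Gamma$ generated by its support is strongly irreducible. Let $H_k$ be the associated products.*

1. *(Le Page [14, Theorem 1].) If $\Gamma$ is contracting, then for small $\beta>0$ we have $\mathbb E\,d(H_k\bar u,H_k\bar u')^\beta\le Ce^{-ck}d(\bar u,\bar u')^\beta$.*
2. *(Benoist and Quint [3, Lemma 4.13].) There are $r\ge1$ and a subquotient $L'$ of $\wedge^rL$ on which $\Gamma$ is strongly irreducible and contracting, with $c\|h\|^r\le\|h|_{L'}\|\le C\|h\|^r$ for $h\in\Gamma$.*

**Lemma 3.2 (Simple factors).** *There are processes $S^i$, adapted to $(h_k)$, with $S^i_0=0$ and with $S^i=S^j$ when $L_i\cong L_j$, that have the following properties.*

1. *If $u\in L_i$ is a unit vector depending only on $h_1,\dots,h_k$, then $\sup_{l\ge k}\big|\log\|H_{k,l}u\|-S^i_l+S^i_k\big|$ is bounded in every $L^q$, uniformly in $k$ and $u$. The same holds with $\kappa_i(H_{k,l})$ in place of $\log\|H_{k,l}u\|$.*
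2. *The process $(S^i_k-k\lambda_i)_i$ is within a constant of a martingale whose increments are bounded in every $L^q$. The critical coordinates of this martingale have covariance $k\bar T\Sigma+O(1)$.*
3. *For each $n$ there is a coupling with $B$ such that $\sup_{s\le n}\max_{i\in I}|S^i_{\lfloor s\rfloor}-B^i_{\bar Ts}|\le n^{1/2-\varepsilon}$ with probability at least $1-Cn^{-\varepsilon}$.*

*Proof. Point 1.* By the Markov property it suffices to treat $k=0$, for any choice of the direction $\bar u_0$ below. Take $L'$ and $r$ from Proposition 3.1 for $L=L_i$. Let $\rho(h,\bar u)=\log(\|hu\|/\|u\|)$ on $\mathbb P(L')$. Fix $\bar u_0$ and put $S^i_l=\rho(H_l,\bar u_0)/r$.

We have
$$|\rho(h,\bar u)-\rho(h,\bar u')|\le C\min\big(1+\log N(h),\,N(h)^Cd(\bar u,\bar u')\big).$$
For small $\beta$, the $q$-th moment of the left side under $\mu_0$ is therefore at most $C_qd(\bar u,\bar u')^\beta$. Summing over the steps and using Le Page's estimate, we see that $\sup_l|\rho(H_l,\bar u)-\rho(H_l,\bar u_0)|$ is bounded in every $L^q$. Letting $\bar u$ run through a basis gives the claim for $\kappa_i$.

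By Chevalley's theorem $\wedge^rL$ is semisimple, so there is an equivariant surjection $p:\wedge^rL\to L'$. The vectors $u$ with $p(u\wedge\wedge^{r-1}L)=0$ form a proper submodule of $L$, which must be zero. By compactness, for each unit $u$ there are unit vectors $u_2,\dots,u_r$ such that $u'=p(u\wedge u_2\wedge\dots\wedge u_r)$ has norm at least $c$. Since $\|hu'\|\le C\|hu\|e^{(r-1)\kappa_i(h)}$, we get
$$0\le\kappa_i(H_l)-\log\|H_lu\|\le r\kappa_i(H_l)-\rho(H_l,\bar u')+C.$$
This proves the claim for $u$.

*Point 2.* Consider the chain formed by the directions $H_k\bar u_0$ of all the nodes, with transition operator $Q$. By Le Page's estimate, $Q^kf$ converges exponentially fast to a constant, in a Hölder norm, for every Hölder function $f$. The conditional mean $f$ of an increment of $S$ is Hölder. The series $\sum_k(Q^kf-\lambda)$ therefore solves the Poisson equation and provides the martingale. The conditional covariance of its increments is again Hölder, so its expectation converges exponentially fast. By Point 1, the covariance of $\kappa(H_k)=(\kappa_i(H_k))_{i\in I}$ is then $k\bar T\Sigma+O(\sqrt k)$.

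*Point 3.* Given $m$, let $b=\lceil m^{1/4}\rceil$ and $a=\lfloor m/b\rfloor$. Up to an error $O(b)$ in $L^1$, the vector $\kappa(H_m)$ is the sum of the $b$ i.i.d. vectors $\kappa(H_{(j-1)a,ja})$. These have mean $O(1)$, covariance $a\bar T\Sigma+O(\sqrt a)$ and third moment $O(a^{3/2})$. Lindeberg's replacement argument gives, for smooth $f$,
$$\big|\mathbb Ef(\kappa(H_m)/\sqrt m)-\mathbb Ef(B_{\bar T})\big|\le C\big(bm^{-1/2}\|f'\|_\infty+a^{-1/2}\|f''\|_\infty+b^{-1/2}\|f'''\|_\infty\big).$$
Smoothing Lipschitz functions at scale $m^{-1/24}$ shows that the Wasserstein distance between the two laws is $O(m^{-1/24})$.

Take $m=\lceil n^{0.99}\rceil$. Couple each block of $m$ matrices, independently and optimally, with an increment of $B$. The total error at the ends of the blocks is $O(n^{0.47})$ in $L^1$. Inside the blocks, both processes oscillate by at most $n^{0.496}$ with overwhelming probability. ∎

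**Lemma 3.3 (Absence of cancellation).** *There is $c_0>0$ such that, for every node $i$, every $p\in P_i$ and every linear map $A$ of $M_i$,*
$$\mu_0\big\{h:\|Ahp\|\ge c_0\|A|_{L_i}\|\,\|p\|\big\}\ge c_0 .$$

*Proof.* Let $\mathcal A$ be the algebra spanned by $\mathbf H$ in $\operatorname{End}(E)$. By Wedderburn's theorem, some $a_0\in\mathcal A$ acts as the identity on $L_i$ and as zero on the simple modules not isomorphic to $L_i$. Then $a_0^d$ projects $P_i$ onto $L_i$.

If $p\in P_i$ is a unit vector, the submodule $\mathcal Ap$ contains $L_i$. So $a\mapsto a_0^dap$ maps $\mathcal A$ onto $L_i$. By compactness in $p$, every unit vector of $L_i$ equals $a'p$ for some $a'\in\mathcal A$ with $\|a'\|\le C$. Hence the linear map $a\mapsto Aap$ has norm at least $\|A|_{L_i}\|/C$.

The support of $\mu_0$ spans $\mathcal A$. So each linear map $\ell:\mathcal A\to M_i$ of norm one satisfies $\mu_0\{\|\ell(h)\|>c\}>c$ for some $c>0$. Lower semicontinuity and compactness make $c$ uniform in $\ell$. ∎

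**Proposition 3.4 (Last passage approximation).** *Let $w\in E$ have all $x_i(w)$ finite. Put $Y^i_k=x_i(H_kw)$ and $F_k=\Phi_k(x(w),S)$, where $S=(S^i)_{i\in I}$ is viewed as a step function. With overwhelming probability, for all $k\le n$:*

1. *$|Y^i_k-F^i_k|\le n^{1/2-\varepsilon}$ for $i\in I$;*
2. *$\log\|H_kw\|-\max F_k\le(\log\|w\|-\max x(w)-ck)^++n^{1/2-\varepsilon}$.*

*Proof. Step 1: one node.* Let $\eta$ be a small fixed power of $n$. For a node $i$, write the image $w_k$ of $H_kw$ in $M_i$ as $u_k+\bar w_k$, with $u_k\in L_i$ and $\bar w_k\perp L_i$. By Lemma 3.2 and Burkholder's inequality, the following bounds hold with overwhelming probability, for all nodes and all $k\le l\le n$:
$$\log N(h_l)\le\eta,\qquad|\kappa_i(H_{k,l})-S^i_l+S^i_k|\le\eta,\qquad|S^i_l-S^i_k-(l-k)\lambda_i|\le\eta\sqrt{l-k},\tag{3.1}$$
and $\|H_{k,l}u_k\|\ge e^{S^i_l-S^i_k-\eta}\|u_k\|$. We work on this event.

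Let $\mathrm{pr}$ be the orthogonal projection onto $L_i$. Then
$$w_l=H_{k,l}u_k+\bar w_l+\sum_{s=k}^{l-1}H_{s+1,l}\,\mathrm{pr}(h_{s+1}\bar w_s).\tag{3.2}$$
Put $Z_s=Y^i_s-S^i_s$ and $\bar Z_s=\max_{j\prec i}Y^j_s-S^i_s$. By (1.1) and (3.1), the terms after the first have total norm at most $\exp(S^i_l+\max_{k\le s\le l}\bar Z_s+C\eta)$. Hence
$$Z_l\le\max\big(Z_k,\max_{k\le s\le l}\bar Z_s\big)+C\eta,\tag{3.3}$$
and, for a large enough constant $C_1$,
$$Z_k\ge\max_{k\le s\le l}\bar Z_s+C_1\eta\quad\Longrightarrow\quad Z_l\ge Z_k-C\eta.\tag{3.4}$$

*Step 2: upper bounds.* Iterate (3.3) down the forest. This bounds $Y^i_l$ by $C\eta$ plus the maximum of
$$Y^{i_0}_k+\sum_a\big(S^{i_a}_{t_{a+1}}-S^{i_a}_{t_a}\big)$$
over chains $i_0\prec\dots\prec i_q=i$, critical or not, and times $k=t_0\le\dots\le t_{q+1}=l$. The bound uses only (3.1), so it holds for all vectors at once. In particular,
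$$\log\|H_{k,l}\|_{M_i}\le C\eta\,(1+\sqrt{l-k}).\tag{3.5}$$

By (3.1), over an interval of length $t$, the increment of a noncritical $S^j$ is at most that of any critical $S^{j'}$ plus $C\eta^2-ct$. If a chain contains critical nodes, give each noncritical time segment to the next critical node of the chain, or to the last one if there is no next one. Taking $k=0$ yields $Y^i_l\le F^i_l+C\eta^2$ for $i\in I$. Using this bound at time $k$ and the flow property, we get, for every node $i$ and every $j'\in I$,
$$Y^i_l\le C\eta^2+\max\Big\{Y^i_k+S^{j'}_l-S^{j'}_k-c(l-k),\ \max_{j\in I,\ j\preceq i}F^j_l\Big\}.\tag{3.6}$$
The first entry accounts for the chains with no critical node.

To obtain Point 2, take $k=0$, let $j'$ maximize $x_{j'}(w)$, and use $F^{j'}_l\ge x_{j'}(w)+S^{j'}_l$.

*Step 3: a predictable barrier.* We prove the lower bound in Point 1 by induction up the forest. Fix $i\in I$. Suppose that Point 1 holds with exponent $\gamma\le1/10$ for all critical $j\prec i$. Set
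$$\eta=n^{\gamma/100},\qquad R=2n^{1/2-\gamma},\qquad m=\lceil n^{1/3}\rceil .$$
By definition of $\Phi$,
$$F^i_l-S^i_l=\max\Big\{x_i(w),\ \max_{s\le l}\max_{j\in I,\ j\prec i}(F^j_s-S^i_s)\Big\}.$$
We have $Z_0=x_i(w)$ and $Z_s\ge F^j_s-S^i_s-R$ for these $j$. It therefore suffices to show that, with overwhelming probability,
$$Z_l\ge Z_k-Cn^{1/2-0.23\gamma}\qquad(k\le l\le n).\tag{3.7}$$

Let $\mathcal G$ be generated by the matrices $h_{k+1}$ with $m\nmid k$, and put $\tilde S_s=\mathbb E(S_s\mid\mathcal G)$. By Point 1 of Lemma 3.2, resampling one matrix changes $S_s$ by $O(1)$ in every $L^q$. Reveal one at a time the $O(n^{2/3})$ matrices left out of $\mathcal G$. Burkholder's inequality gives $\max_{s\le n}|S_s-\tilde S_s|\le\eta n^{1/3}$ with overwhelming probability.

Define the $\mathcal G$-measurable barrier
$$\beta_s=\max_{j\in I,\ j\prec i}\Phi_s(x(w),\tilde S)_j-\tilde S^i_s .$$
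By the induction hypothesis, (3.6) and (3.1), with overwhelming probability we have, for $k\le s\le n$,
$$Z_s\ge\beta_s-R,\qquad\bar Z_s\le\max\big(\beta_s,\,Z_k-c(s-k)\big)+R,\qquad|Z_s-Z_k|\le C\eta(s-k).\tag{3.8}$$

*Step 4: repeated trials.* By the last bound in (3.8), it is enough to prove (3.7) for a fixed $l$ and a fixed multiple $k=k_0\le l$ of $m$, and then to take a union bound.

Let $k_{a+1}$ be the smallest multiple of $m$ such that
$$k_{a+1}\ge k_a+4R/c\quad\text{and}\quad\beta_s\le Z_{k_a}-4R\ \text{ for all }s\in[k_{a+1},l],$$
where $c$ is the constant in (3.8). If $k_a\le l$, then
$$Z_{\min(k_{a+1},l)}\ge Z_{k_a}-C\eta R.\tag{3.9}$$
Indeed, either $k_{a+1}-k_a\le4R/c+m$, or minimality provides $s\le l$ in $[k_{a+1}-m,k_{a+1})$ with $\beta_s>Z_{k_a}-4R$. In both cases (3.8) gives (3.9).

Let $p_k$ be the orthogonal projection of $w_k$ onto $P_i$. Call the trial $(k,k')=(k_a,k_{a+1})$ *successful* if
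$$\|H_{k,k'}p_k\|\ge c_0e^{\kappa_i(H_{k+1,k'})}\|p_k\|.$$
The time $k_{a+1}$ is determined by $\mathcal G$ and $h_1,\dots,h_{k_a}$. Given these, the matrix $h_{k_a+1}$ has law $\mu_0$ and is independent of the later ones. By Lemma 3.3, each trial succeeds with conditional probability at least $c_0$. By the Azuma–Hoeffding inequality, with overwhelming probability at least $2n^{\gamma/2}$ of the first $q=\lceil4n^{\gamma/2}/c_0\rceil$ trials succeed.

If $k_q>l$, then (3.9) gives (3.7), since $q\eta R=O(n^{1/2-0.49\gamma})$. Otherwise at most $n^{\gamma/2}$ of these trials are longer than $t_*=n^{1-\gamma/2}$. So there is a successful trial $(k,k')$ with $k'\le l$ and $k'-k\le t_*$. By (3.9), $Z_k\ge Z_{k_0}-Cq\eta R$. Put $\ell=\eta^2\sqrt{t_*}=n^{1/2-0.23\gamma}$. There are two cases.

Suppose first that $\|w_k-p_k\|\ge e^{-\ell}\|w_k\|$. By (1.1), some $j\prec i$ with $L_j\cong L_i$ has $Y^j_k\ge Y^i_k-\ell-C$. Now $S^j=S^i$, and $F^j-S^j$ is nondecreasing. The induction hypothesis gives
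$$Z_l\ge Y^j_l-S^j_l\ge Y^j_k-S^j_k-R\ge Z_k-\ell-R-C.$$

Suppose next that $\|w_k-p_k\|<e^{-\ell}\|w_k\|$. Success and (3.1) give
$$\|H_{k,k'}p_k\|\ge e^{S^i_{k'}-S^i_k-C\eta}\|w_k\|\ge e^{-C\eta\sqrt{t_*}}\|w_k\|.$$
By (3.5), $\|H_{k,k'}(w_k-p_k)\|\le e^{C\eta\sqrt{t_*}-\ell}\|w_k\|$, which is negligible in comparison. Thus $Z_{k'}\ge Z_k-C\eta$. By (3.8) and the choice of $k'$, we have $\bar Z_s\le Z_k-3R$ on $[k',l]$. So (3.4) applies from time $k'$ and gives $Z_l\ge Z_k-C\eta$.

In both cases (3.7) follows. ∎

**Proposition 3.5 (A1: Brownian approximation).** *The following hold uniformly in the state $z$.*

1. *The variables $|\xi_n-\xi_0|/\sqrt n$ are bounded in every $L^q$.*
2. *With overwhelming probability, $-C\le\Delta_k\le(\Delta_0-ck)^++n^{1/2-\varepsilon}$ for all $k\le n$.*
3. *There is a coupling such that $\sup_{t\le n}|\xi_{\lfloor t\rfloor}-\Phi_t(\xi_0,B)|\le n^{1/2-\varepsilon}$ with probability at least $1-Cn^{-\varepsilon}$.*

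*Proof.* Put $w=G_{T_0}w_z$. Let $l(k)$ be the largest $l$ with $T_l\le k$, or $0$ if there is none. With overwhelming probability, for all $k\le n$:

- $\xi_k=x(H_{l(k)}w)+O(\eta)$ and $\log\|G_kw_z\|=\log\|H_{l(k)}w\|+O(\eta)$;
- $|l(k)-k/\bar T|\le C\eta\sqrt{k+1}$, and hence $l(k)\ge k/(2\bar T)-C\eta^2$.

Apply Proposition 3.4 to $w$. Point 2 follows at once. Point 3 follows from Point 3 of Lemma 3.2, because a time shift of size $C\eta\sqrt n$ changes $\Phi$ by at most $n^{1/3}$ with overwhelming probability.

For Point 1, we have $|\xi_n-\xi_0|\le C\max_{k\le n}|S_k|+\sqrt n$ with overwhelming probability, and the inequalities of Doob and Burkholder apply. On the exceptional event, use $|\xi_n-\xi_0|\le C+\sum_{k\le n}\log N(g_k)$ and Cauchy–Schwarz. ∎

## 4. Proof of A2

In this section and the next we assume ND. Then every path $s\mapsto ase$, $a\in\mathbb R$, lies in the support of the law of $B$. Put $m_t(x)=\inf_{s\le t}\max\Phi_s(x,B)$, so that $\{\zeta>t\}=\{m_t>0\}$.

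**Lemma 4.1 (Boundary estimates).**

1. *There is $r_0<1$ such that $K^m1\le Cr_0^mW$ for all $m$.*
2. *The variable $\max X_1$ has a density bounded uniformly in $x$.*
3. *There is $\alpha\in(0,1]$ such that $\mathbb P(|m_t(x)|\le\delta)\le C\delta^{2\alpha}$ for all $x\in\mathcal C$, $t\ge1$ and $\delta>0$.*

*Proof. Point 1.* Let $U=\max\Phi_1(0,B)$, so that $\max X_1\le\max x+U$. Put $u=\mathbb EU^+$, $a_0=10(1+u)$ and $p_0=\mathbb P(U\le-a_0)$. By (2.1), $p_0>0$. Let $R=1+2u/p_0$ and $f(x)=(R+\max x)1_D(x)$. For $a=\max x>0$,
$$Kf(x)\le R\,\mathbb P(U>-a)+(a+u)/\sqrt2 .$$
The right side is at most $R(1-p_0/2)+0.8a$ if $a\le a_0$, and at most $R+0.8a$ if $a>a_0$. So $Kf\le r_0f$ for some $r_0<1$, and $K^m1\le r_0^mf$ for $m\ge1$.

*Point 2.* For $0<s\le1$ let $\phi(u)=\min(u,s)/\sqrt s$. The Cameron–Martin norm of $\phi e$ does not depend on $s$. Hence $B=B'+c\mathcal Z\phi e$, where $\mathcal Z$ is standard normal and independent of $B'$. By (2.1), the variable $m_{[s,t]}=\inf_{s\le u\le t}\max X_u$ increases in $\mathcal Z$ with slope at least $c\sqrt s$. Its density is therefore at most $C/\sqrt s$. Take $s=t=1$.

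*Point 3.* Let $\delta\le1$. We have just seen that $\mathbb P(|m_{[\delta,t]}|\le\delta)\le C\sqrt\delta$. Outside this event, $|m_t|\le\delta$ forces both $m_\delta\le\delta$ and $m_1\ge-\delta$.

If $\max x\ge\delta+\delta^{1/4}$, the first of these events has probability at most $C\sqrt\delta$, by Doob's inequality. Otherwise the second implies $m_1(4\delta^{1/4}\mathbf 1)>0$. By Point 1 and scaling, this has probability at most $C\delta^c$. ∎

**Lemma 4.2.** *Let $a_t=|K_tW|_1$. For $t\ge2$ and $f\in\mathscr B$,*
$$K_tW\le C+2W/t,\qquad\|K_tf\|\le\big(t^{-\alpha/2}a_t+C/t\big)\|f\|+C|f|_2 .$$

*Proof.* Put $\hat X=X_{t-1}/\sqrt t$. Then $|\hat X|\le|x|/\sqrt t+\Xi$, where the moments of $\Xi$ are bounded uniformly in $t$. This gives the first inequality. It also shows that the $L^2$ norm of $f(\hat X)$ is at most $C|f|_2$ if $|x|^2\le t$, and at most $C|f|_1W(x)/t$ otherwise.

Let $|x-x'|=\delta\le1$, and drive both processes by the same $B$. Then $|\hat X-\hat X'|\le\delta/\sqrt t$. If exactly one of them survives, then $|m_{t-1}(x)|\le\delta$. Lemma 4.1 and Cauchy–Schwarz give
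$$|K_tf(x)-K_tf(x')|\le t^{-\alpha/2}\delta^\alpha[f]\,K_tW(x)+C\delta^\alpha\big(\|f(\hat X)\|_{L^2}+\|f(\hat X')\|_{L^2}\big).$$
Together with $|K_tf(x)|\le\|f(\hat X)\|_{L^2}$, this proves the second inequality. ∎

We use Hennion's form [12] of the Ionescu-Tulcea–Marinescu theorem. Suppose that a bounded operator $K$ maps the unit ball to a set that is totally bounded for a second norm $|\cdot|$, and that $\|K^mf\|\le r_m\|f\|+R_m|f|$. Then the essential spectral radius of $K$ is at most $\liminf r_m^{1/m}$.

**Proposition 4.3 (A2: Spectral gap).** *There are $\theta\in(0,1/2]$, $\psi\in\mathscr B$ and $\pi\in\mathscr B'$ with the following properties.*

1. *For $t\ge2$, the operator $\hat K_t=t^\theta K_t$ satisfies $\hat K_t\psi=\psi$, $\pi\hat K_t=\pi$ and $\|\hat K_t-\psi\otimes\pi\|\le Ct^{-\varepsilon}$.*
2. *The function $\psi$ is nondecreasing, positive on $D$, zero elsewhere, and homogeneous of degree $2\theta$.*
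3. *On bounded functions, $\pi$ is a probability measure on $D$, which integrates $W$. Its image $\Lambda$ under $x\mapsto\max x$ has a bounded density.*

*Proof. Quasi-compactness.* The number $a_{2^m}$ is the norm of $K^m$ for $|\cdot|_1$, so $r=\lim a_{2^m}^{1/m}$ exists. Since $X\ge x+B$, we have $\mathbb P_{\mathbf 1}(\zeta>t)\ge ct^{-1/2}$, and so $r\ge2^{-1/2}$.

By Arzelà–Ascoli, the unit ball of $\mathscr B$ is totally bounded for $|\cdot|_2$. By Lemma 4.2, the essential spectral radius of $K$ is at most $\max(2^{-\alpha/2}r,1/2)<r$. The spectral radius is at least $r$ because $W\in\mathscr B$, and every eigenvalue has modulus at most $r$. So the spectral radius equals $r$.

*A positive eigenfunction.* We follow the Krein–Rutman argument. Take an eigenfunction $f$ whose eigenvalue has modulus $r$, with $|f|\le W$. Then $K^mW\ge r^m|f|$, so $(s-K)^{-1}W\ge|f|/(s-r)$ for $s>r$. Hence $r$ is a pole of the resolvent, of some order $k$. The operator
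$$\Pi=\lim_{s\downarrow r}(s-r)^k(s-K)^{-1}$$
is positive and nonzero, and $K\Pi=\Pi K=r\Pi$. In particular $\Pi W\neq0$.

Fix $m_0$ with $2^{1-m_0}\le r^{m_0}/4$. By Lemma 4.2,
$$r^{-m_0}K^{m_0}W\le C+W/4.\tag{4.1}$$
Applying $\Pi$ shows that $\psi=\Pi1$ is nonzero. It is nonnegative and nondecreasing, because every $K^m1$ is. Since $K\psi=r\psi$, it vanishes outside $D$.

Let $x\in D$. If $B$ stays near $s\mapsto ase$ on $[0,1]$, with $a$ large, then $\zeta>1$ and $X_1$ exceeds any given vector. So $\psi(x)>0$. Finally, $\psi\le Cr^{-m}(C+2^{1-m}W)$ for all $m$, and $2r>1$, so $\psi=o(W)$ at infinity.

*The peripheral spectrum.* The left side of (4.1) is continuous and vanishes outside $D$. So the set where it is at least $W/2$ is a compact subset of $D$, on which $\psi$ is bounded below. Therefore $r^{-m_0}K^{m_0}W\le W/2+C_2\psi$ for some $C_2$, and
$$r^{-jm_0}K^{jm_0}W\le2^{-j}W+2C_2\psi .\tag{4.2}$$
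Thus $K/r$ is power bounded for $|\cdot|_1$, and its peripheral eigenvalues have no Jordan blocks.

Let $Kf=r\lambda f$ with $|\lambda|=1$ and $f\ne0$. By (4.2), $u=f/\psi$ is bounded and continuous on $D$. It satisfies $Qu=\lambda u$ for the Markov kernel $Q(x,dx')=K(x,dx')\psi(x')/(r\psi(x))$.

The set $D_0=\{W\le6C_2\psi\}$ is compact in $D$. By (4.2) and Markov's inequality, for each $x\in D$ we have $Q^{jm_0}(x,D_0)\ge1/2$ for large $j$. Hence $\sup|u|\le\frac12\max_{D_0}|u|+\frac12\sup|u|$, so $|u|$ attains its maximum at some point $x_0$. It follows that $u=\lambda^mu(x_0)$ on the support of $Q^m(x_0,\cdot)$.

Put $t=2^m$. Along the path $b(s)=se/\sqrt t$ the process started at $x_0$ stays in $D$. So this support contains $x_m=\Phi_{t-1}(x_0,b)/\sqrt t$. These points converge to $x^*=\Phi_1(0,s\mapsto se)\in D$, which does not depend on $f$. Therefore $\lambda^mu(x_0)\to u(x^*)$, which forces $\lambda=1$ and $u(x^*)\ne0$. Evaluation at $x^*$ is thus injective on the eigenspace, so the eigenspace is $\mathbb C\psi$.

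*Conclusion.* We obtain $r^{-m}K^m=\psi\otimes\pi+O(e^{-cm})$, with $\Pi=\psi\otimes\pi$ and $\pi(1)=\pi(\psi)=1$. Lemma 4.1 gives $r\le r_0<1$. Hence $r=2^{-\theta}$ with $\theta\in(0,1/2]$.

Each $K_t$ is bounded, uniformly in $t$, and commutes with $K$. So it multiplies $\psi$ and $\pi$ by the scalar $\pi(K_t1)$. This scalar is multiplicative and nonincreasing in $t$, so it equals $t^{-\theta}$. Writing $t=2^mt'$ with $2\le t'<4$ proves Point 1. Homogeneity follows from $\psi(x)=\lim t^\theta\,\mathbb P_x(\zeta>t-1)$.

By (4.2), the measures $r^{-m}K^m(\mathbf 1,\cdot)/\psi(\mathbf 1)$ have bounded integrals of $W$. So they converge weakly to a probability measure that represents $\pi$ and integrates $W$. The identity $\pi K=r\pi$ and Point 2 of Lemma 4.1 complete Point 3. ∎

## 5. Proof of A3

For a state $z$, define $\nu_n\in\mathscr B'$ by
$$\nu_n(f)=n^\theta\,\mathbb E\big(f(\xi_n/\sqrt n);\ \tau_z>n\big).$$
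We have $\|\nu_n\|\le\nu_n(W)\le C\|\nu_n\|$. Put $\mathcal N=\mathcal N(z)$ and $n_0=\lceil\mathcal N^2\rceil$. Point 1 of Proposition 3.5 gives $\|\nu_n\|\le Cn^\theta$ for $n\ge n_0$.

**Proposition 5.1 (A3: Change of scale).** *Uniformly in $z$, for $n\ge n_0$:*

1. *$\|\nu_{n'}-\nu_n\hat K_{n'/n}\|\le Cn^{-\varepsilon}(1+\|\nu_n\|)$ if $2n\le n'\le4n$;*
2. *$\|\nu_n\|\le C\mathcal N^{2\theta}$, and $\|\nu_{n'}-\nu_n\hat K_{n'/n}\|\le C\mathcal N^{2\theta}n^{-\varepsilon}$ for all $n'\ge2n$.*

*Proof. Point 1.* Let $\|f\|\le1$. Condition on $g_1,\dots,g_n$. Use Proposition 3.5 to couple $(\xi_{n+k})_{k\le3n}$ with the process $X$ started at $\xi_n$. By scaling,
$$\nu_n\hat K_{n'/n}f=n'^{\,\theta}\,\mathbb E\big(f(X_{n'-n}/\sqrt{n'});\ \zeta>n'-n,\ \tau>n\big).$$

Since $\Delta_0\le\sqrt n$, with overwhelming probability $|\Delta_k|\le Cn^{1/2-\varepsilon}$ for $n\le k\le4n$. By Cauchy–Schwarz, the complement of this event contributes $O(1/n)$ to the difference.

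Suppose that this event occurs, that the coupling succeeds, and that $\tau>n$. Then the two values of $f$ differ by at most $Cn^{-\alpha\varepsilon}W(X_{n'-n}/\sqrt{n'})$. Moreover, the events $\{\tau>n'\}$ and $\{\zeta>n'-n\}$ coincide unless $|m_{n'-n}(\xi_n)|\le Cn^{1/2-\varepsilon}$. By Lemma 4.1 and scaling, this last event has conditional probability at most $Cn^{-2\alpha\varepsilon}$. The coupling fails with conditional probability at most $Cn^{-\varepsilon}$.

Both values of $f$ have conditional $L^2$ norm at most $CW(\xi_n/\sqrt n)$. By Cauchy–Schwarz, the conditional error is therefore at most $Cn^{-\varepsilon'}W(\xi_n/\sqrt n)$ for some $\varepsilon'>0$. Integrating over $\{\tau>n\}$ gives the claim.

*Point 2.* Join $n$ to $n'\ge2n$ by integers $n=q_0<\dots<q_J=n'$ with consecutive ratios in $[2,4]$. With $\hat K_1=\mathrm{Id}$,
$$\nu_{n'}-\nu_n\hat K_{n'/n}=\sum_{j=1}^J\big(\nu_{q_j}-\nu_{q_{j-1}}\hat K_{q_j/q_{j-1}}\big)\hat K_{n'/q_j}.$$
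The operators $\hat K_t$ are uniformly bounded. So the norm of this sum is at most $C\sum_{j<J}q_j^{-\varepsilon}(1+\|\nu_{q_j}\|)$.

Take $n=n_0$. Since $\sum q_j^{-\varepsilon}\le C$, the discrete Gronwall lemma gives $\|\nu_{n'}\|\le C(1+\|\nu_{n_0}\|)\le C\mathcal N^{2\theta}$. For $n_0\le n'<2n_0$ this bound is already known. Inserting it in the same sum, for general $n$, gives the second claim. ∎

## 6. Statement of the results

**Theorem 6.1.** *Assume P1, P4 and ND. Let $\theta\in(0,1/2]$, $\psi$ and $\Lambda$ be as in Proposition 4.3. There is a function $V\ge0$ on $\mathbb R\times\mathbf G$ with the following properties.*

1. *For all states $z$ and all $n\ge1$, we have $\mathbb P(\tau_z>n)\le C(\mathcal N(z)^2/n)^\theta$ and*
$$\sup_{0\le t\le\infty}\Big|\mathbb P\big(\log\|G_nw_z\|\le t\sqrt n,\ \tau_z>n\big)-\frac{V(z)}{n^\theta}\Lambda([0,t])\Big|\le C\Big(\frac{\mathcal N(z)^2}{n}\Big)^{\theta+\varepsilon}.$$
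2. *$V(z)=\mathbb E(V(G_1z);\tau_z>1)$. For each $g$, $V(y,g)\sim\psi(\mathbf 1)\,y^{2\theta}$ as $y\to+\infty$.*
3. *There is $A>0$ such that $V(z)>0$ if and only if $\mathbb P(\max\xi_n\ge A,\ \tau_z>n)>0$ for some $n\ge1$. If $V(z)=0$, then $\mathbb P(\tau_z>n)$ decays faster than every power of $n$.*

*Proof. Point 1.* The first bound follows from Proposition 5.1, and is trivial for $n<n_0$. Applying that proposition to $\psi=\hat K_t\psi$ shows that $\nu_n(\psi)$ is a Cauchy sequence. Its limit $V(z)$ satisfies
$$V(z)\le C\mathcal N^{2\theta},\qquad|V(z)-\nu_n(\psi)|\le C\mathcal N^{2\theta}n^{-\varepsilon}\quad(n\ge n_0).\tag{6.1}$$
The second bound is then trivial for $n<4n_0$.

For $n\ge4n_0$, use Proposition 5.1 between the times $\lfloor\sqrt{n_0n}\rfloor$ and $n$, and then Proposition 4.3. With $u=\mathcal N^2/n$, this gives
$$\|\nu_n-V(z)\pi\|\le C\mathcal N^{2\theta}u^{\varepsilon}.$$
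With overwhelming probability, $\log\|G_nw_z\|=\max\xi_n+O(n^{1/2-\varepsilon})$. Put $\delta=u^{\varepsilon/2}$. Bound the indicator of $\{\log\|G_nw_z\|\le t\sqrt n\}$ above and below by piecewise linear functions of $\max\xi_n/\sqrt n$. These can be chosen with norm $O(1/\delta)$ and with transition zone within $O(\delta)$ of $t$. Since $\Lambda$ has a bounded density, the resulting error is $O(u^{\theta+\varepsilon/2})$.

*Point 2.* We have $V(z)=\lim n^\theta\,\mathbb P(\tau_z>n)$. Harmonicity follows from the Markov property and dominated convergence, using the first bound of Point 1.

By homogeneity, $\mathbb E_x(\psi(X_1);\zeta>1)=\psi(x)$. Apply Proposition 3.5 and Lemma 4.1 on $[0,n_0]$, as in the proof of Proposition 5.1. Since $\Delta_k\ge-C$, we get, uniformly as $\mathcal N\to\infty$,
$$n_0^{-\theta}\nu_{n_0}(\psi)\ge\psi(\xi_0/\sqrt{n_0})-o(1).$$
If $\Delta_0=o(\mathcal N)$, the two sides differ by $o(1)$. By (6.1),
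$$V(z)\ge\psi(x(z))-o(\mathcal N^{2\theta}),\tag{6.2}$$
and $V(z)=\psi(x(z))+o(\mathcal N^{2\theta})$ when $\Delta_0=o(\mathcal N)$. For fixed $g$ we have $x(y,g)=y\mathbf 1+O(1)$, and $\Delta_0$ does not depend on $y$. The equivalent follows.

*Point 3.* Apply Proposition 3.5 on the event that $B$ stays within a small multiple of $\sqrt n$ of the path $s\mapsto3se/\sqrt n$ on $[0,n]$. We find $n_1$ and $c_1>0$ such that, for $n\ge n_1$ and every $z$, with probability at least $c_1$,
$$\xi_k\ge\xi_0-\tfrac12\sqrt n\,\mathbf 1\ \ (k\le n),\qquad\xi_n\ge\xi_0+2\sqrt n\,\mathbf 1,\qquad\mathcal N(G_nz)\le\mathcal N(z)+C\sqrt n.\tag{6.3}$$
If $n_1$ is large and $\max\xi_0\ge\sqrt n$, this event implies $\tau>n$. Put $A=\sqrt{n_1}$.

Suppose that $\max x(z)\ge A$. Use (6.3) successively on intervals of lengths $n_1,4n_1,\dots,4^Jn_1$. For large $J$, the walk survives with positive probability and reaches states where $\mathcal N\ge c2^J$ and $x\ge c\mathcal N\mathbf 1$. There $V>0$ by (6.2). By harmonicity, $V$ is positive at $z$, and at every state from which $\{\max x\ge A\}$ can be reached alive.

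Suppose instead that $\max\xi_k<A$ almost surely on $\{\tau>k\}$, for all $k\ge1$. Outside an event whose probability decays faster than every power, $\tau>n$ then forces
$$-n^{1/2-\varepsilon}\le\max\xi_k<A\qquad(n/2\le k\le n).$$
Cut $[n/2,n]$ into blocks of length $\lceil n^{1-\varepsilon}\rceil$. For large $n$, if (6.3) occurs on any one block, this constraint fails. So the constraint has probability at most $Ce^{-cn^\varepsilon}$. ∎

**Theorem 6.2.** *Assume P1 and P4, and suppose that ND fails.*

1. *For each $g\in\mathbf G$, $\inf_n\|G_ngv\|>0$ almost surely. Hence the harmonic function $V(z)=\mathbb P(\tau_z=\infty)$ tends to $1$ as $y\to+\infty$.*
2. *For every state $z$ and every bounded continuous $f$,*
$$\mathbb E\big(f(n^{-1/2}\log\|G_nw_z\|);\ \tau_z>n\big)\to V(z)\,\mathbb Ef(\max\Phi_1(0,B)).$$

We set $\theta=0$ in this case. Under ND, Theorem 6.1 shows that $\inf_n\|G_nv\|=0$ almost surely. So this infimum distinguishes the two cases.

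*Proof. Point 1.* If $\Sigma a=0$, the martingale associated with $\langle a,S_k\rangle$ is bounded in $L^2$, by Lemma 3.2. So $\langle a,S_k\rangle$ is almost surely bounded.

Take $w=G_{T_0}gv$ in Proposition 3.4. We show by induction on $i\in I$ that $Z_k=Y^i_k-S^i_k$ is almost surely bounded below. By Borel–Cantelli, $|Y^i_n-F^i_n|\le n^{1/2-\varepsilon}$ for all large $n$. There are three cases.

(a) Some critical $j\prec i$ has $B^j=B^i$. Then $S^j-S^i$ is bounded and $Y^i\ge Y^j$, so the induction hypothesis applies.

(b) Some critical $j\prec i$ has $B^j\ne B^i$. By Point 3 of Lemma 3.2,
$$\mathbb P\big(\max_{k\le n}(S^j_k-S^i_k)\le n^{1/2-\varepsilon/2}\big)\le Cn^{-\varepsilon/2}.$$
Borel–Cantelli along powers of two shows that this maximum eventually exceeds $(n/2)^{1/2-\varepsilon/2}$. Since $F^i_n-S^i_n\ge x_j(w)+\max_{k\le n}(S^j_k-S^i_k)$, we get $Z_n\to\infty$.

(c) No descendant of $i$ is critical. For large $k$ we have $Z_k\ge-\sqrt k$ and, by (3.6), $\bar Z_k\le-ck/2$. Also, for large $k$, $\log N(h_{k+1})$ and the suprema in Point 1 of Lemma 3.2 are at most $\sqrt k$. Then (3.2) gives, for all $l\ge k$,
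$$e^{Z_l}\ge\tfrac12e^{-2\sqrt k}-\sum_{s\ge k}e^{C\sqrt s-cs/2}.$$
The right side is positive for large $k$ and does not depend on $l$.

Now choose a probability vector $a$ with $\Sigma a=0$. Then $\log\|H_kw\|\ge\sum_ia_iY^i_k$, which is almost surely bounded below.

It remains to treat the times that are not sampled. Stop the walk when $\|G_ngv\|$ first falls below $e^{-b}$. With conditional probability at least $1/2$, the norm at the next sampling time is at most $Ce^{-b}$. Hence
$$\mathbb P\big(\inf_n\|G_ngv\|<e^{-b}\big)\le2\,\mathbb P\big(\inf_k\|H_kw\|\le Ce^{-b}\big),$$
which tends to $0$ as $b\to\infty$.

*Point 2.* Fix $k$. By Proposition 3.5, conditionally on $g_1,\dots,g_k$, the variable $n^{-1/2}\log\|G_nw_z\|$ converges in law to $\max\Phi_1(0,B)$. Replacing $\{\tau>n\}$ by $\{\tau>k\}$ costs at most $\|f\|_\infty\mathbb P(k<\tau<\infty)$, which tends to $0$ as $k\to\infty$. ∎

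We now compute the exponent in three situations.

**Proposition 6.3 (Values of the exponent).**

1. *Assume P1 and P4. Suppose that the critical factors $L_i$ are all isomorphic, as happens when $\mu$ is strongly irreducible, and that their common variance $\sigma^2=\Sigma_{ii}$ is positive. Then*
$$\theta=\tfrac12,\qquad\psi(\mathbf 1)=\frac{2}{\sigma\sqrt{2\pi}},\qquad\Lambda([0,t])=1-e^{-t^2/(2\sigma^2)}.$$
2. *Let $a_1,a_2$ be independent standard normal variables. Let $g_1$ be $\operatorname{diag}(e^{a_1},e^{a_2})$, followed with probability $1/2$ by an independent exchange of the two coordinates. This law is irreducible, and $\theta=1/3$ for $v=(1,1)$.*
3. *Let $g_1=\begin{pmatrix}e^{a_1}&b\\0&e^{a_2}\end{pmatrix}$ satisfy P1, where $(a_1,a_2)$ is centred with invertible covariance. Suppose that the first axis is the only $\mathbf H$-invariant line, and that $v$ is not on it. Form the triangle whose sides are the standard deviations of $a_1$, $a_2$ and $a_1-a_2$. Let $\beta_1,\beta_2$ be the angles opposite the first two sides. Then*
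$$\theta=\frac{\beta_1}{2(\pi-\beta_2)} .$$

Point 3 applies whenever $(a_1,a_2,b)$ is a nondegenerate centred Gaussian vector. So every $\theta\in(0,1/2)$ occurs for $d=2$. The values $1/2$ and $0$ are given by scalar matrices.

*Proof. Point 1.* All the coordinates of $B$ are equal, so $\max X$ is a Brownian motion of variance $\sigma^2$. The reflection principle gives the three formulas.

For the other two points we use the following observation. Let $u$ be continuous on $\bar D$, positive on $D$, zero where $\max x=0$, and homogeneous of degree $p\in(0,1]$. If $u(X_{t\wedge\zeta})$ is a local martingale, it is a martingale, because $u$ grows at most linearly. Then $Ku=2^{-p/2}u$ on $D$. Integrating against the measure $\pi$ of Proposition 4.3 gives $\theta=p/2$.

*Point 2.* Here $\mathbf H$ is the diagonal group, the forest consists of two isolated nodes, and $\Sigma=\mathrm{Id}$. So $X$ is a planar Brownian motion, and $D$ is a wedge of opening $3\pi/2$. Take $u=\varrho^{2/3}\sin(2\phi/3)$, in polar coordinates $(\varrho,\phi)$ measured from one side.

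*Point 3.* The forest is the chain $2\prec1$, and $\Sigma=\operatorname{Cov}(a_1,a_2)$ by Wald's identity. We have $X^2=x_2+B^2$, and $X^1$ is $x_1+B^1$ reflected upwards off $X^2$.

Let $\sigma_1,\sigma_2,\sigma_{12}$ be the sides of the triangle, and let $\gamma=\pi-\beta_1-\beta_2$. Introduce the complex coordinate $\omega=\varrho e^{i\phi}$ by
$$x_1=\sigma_1\varrho\sin\phi,\qquad x_2=\sigma_2\varrho\sin(\phi-\gamma),\qquad\text{so that}\quad x_1-x_2=\sigma_{12}\varrho\sin(\phi+\beta_2).$$
In this coordinate $B$ is a standard planar Brownian motion, and $D=\{0<\phi\le\pi-\beta_2\}$. Reflection takes place on the side $\phi=\pi-\beta_2$, in the direction $e^{i\gamma}$.

As in Varadhan and Williams [16], take $u=\operatorname{Im}\omega^p$. Its derivative in the direction of reflection is $\operatorname{Im}(p\,\omega^{p-1}e^{i\gamma})$. This vanishes on the reflecting side when $(1-p)(\pi-\beta_2)=\gamma$, that is, when $p=\beta_1/(\pi-\beta_2)$. The function $u$ is then positive on $D$, and Itô's formula shows that $u(X_{t\wedge\zeta})$ is a local martingale. ∎

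We end by comparing these results with [9] and noting their limits.

Under P1–P4 with $d\ge2$, the variance $\sigma^2$ is positive by [14], and $\mathcal N(z)\le C(1+|\log\|w_z\||)$ for all directions $v$. For $y\ge0$ and a unit vector $v$, Theorem 6.1 and Proposition 6.3 then recover the exit time and Rayleigh estimates of [9], now uniformly in $t$. The function $V$ of [9] equals ours divided by $\psi(\mathbf 1)$.

On $\{V=0\}$ we prove only superpolynomial decay, whereas [9] obtains exponential decay under P2 and P3. In general $\theta$ is determined by the eigenvalue $2^{-\theta}$ of $K$, and we have no closed formula for it.

Theorem 6.2 has no polynomial rate, and it cannot have one. Let $g_1=\begin{pmatrix}\mathrm{Id}_2&b\\0&1\end{pmatrix}$, where $b$ is a step of the simple random walk on $\mathbb Z^2$. For $v=(0,0,1)$ and $y=0$, the time $\tau$ is the return time of that walk to the origin. So $V=0$, while $\mathbb P(\tau>n)$ is of order $1/\log n$.
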